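\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Spkn}{\mathrm{Sp}(2k,2n)}
\newcommand{\Spn}{\mathrm{Sp}(2n)}
\newcommand{\SPSD}{\mathcal{SPSD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the trace minimization theorem for\\
symplectic eigenvalues of positive-semidefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Son and Stykel proved a trace minimization theorem for the symplectic
eigenvalues of a symmetric positive-semidefinite matrix with symplectic kernel.
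We show that, once the matrix is in Williamson's diagonal form, their theorem
follows from one QR factorization and the inequality $y^2+z^2\geq 2yz$. The
argument needs no matrix pencil, minimax principle, interlacing theorem, or
limit, and it treats zero and positive symplectic eigenvalues alike. A proof of
the diagonal form is included, so that the note is self-contained.
\end{abstract}

\section{Introduction}
For integers $1\leq k\leq n$, the \emph{symplectic matrices} of size
$2n\times 2k$ are the elements of
\[
\Spkn=\{X\in\R^{2n\times 2k}\,:\,X^TJ_{2n}X=J_{2k}\},
\qquad
J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
\]
For $k=n$ these matrices are invertible, and we abbreviate the set to $\Spn$.
By a theorem of Williamson \cite{Will36}, every symmetric positive-definite
(spd) matrix $A\in\R^{2n\times 2n}$ can be brought to the form
\begin{equation}\label{eq:will}
S^TAS=\begin{bmatrix}D&0\\0&D\end{bmatrix},
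\qquad S\in\Spn,\quad D=\diag(d_1,\ldots,d_n),\quad 0\leq d_1\leq\cdots\leq d_n.
\end{equation}
The same is true of a symmetric positive-semidefinite (spsd) matrix precisely
when its kernel is a symplectic subspace \cite{JainM22,SonS22}. In both cases,
$d_1,\ldots,d_n$ are the \emph{symplectic eigenvalues} of $A$.

The trace minimization theorem is the symplectic counterpart of Ky Fan's minimum
principle. It says that the least value of $\tr(X^TAX)$ on $\Spkn$ is
$2(d_1+\cdots+d_k)$. Hiroshima \cite{Hiro06} found it for spd matrices in a
study of Gaussian quantum channels, Bhatia and Jain \cite{BhatJ15} gave a second
proof, and Son and Stykel \cite{SonS22} extended it to spsd matrices. The
theorem underlies algorithms for computing symplectic eigenvalues
\cite{SonAGS21,WangXL26} and has a weighted version \cite{Son25}. For spd
matrices, it is equivalent to a minimum principle for the Bethe--Salpeter
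eigenvalue problem \cite{ShanS26}.

The purpose of this note is to give a short and elementary proof of the theorem
in the full generality of \cite{SonS22}. The idea is that, after a suitable
orthogonal change of columns, the required inequality holds \emph{entry by
entry}. This argument is given in Section~\ref{sec:trace}.
Section~\ref{sec:will} only establishes \eqref{eq:will}, by standard means, and
can be skipped by a reader who knows this form.

We use the following notation and facts. We write $\SPSD(2n)$ for the set of
real spsd matrices of order $2n$, and $\diag$ for a diagonal or block diagonal
matrix. Vectors $u,v\in\R^{2n}$ are \emph{symplectically orthogonal} if
$u^TJ_{2n}v=0$. A subspace is \emph{symplectic} if none of its nonzero vectors
is symplectically orthogonal to the whole subspace. For a subspace with basis
matrix $W$, this means that $W^TJ_{2n}W$ is nonsingular. Only two results are
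quoted without proof, both from \cite[Chapter~2]{HornJ13}.
\begin{itemize}
\item \emph{QR factorization.} Every real square matrix, singular or not, equals
$QR$ with $Q$ orthogonal and $R$ upper triangular.
\item \emph{Real Schur form of a skew-symmetric matrix} (used only in
Section~\ref{sec:will}). A nonsingular real skew-symmetric matrix has even order
and is orthogonally similar to
$\left[\begin{smallmatrix}0&M\\-M&0\end{smallmatrix}\right]$ for a diagonal
matrix $M$ with positive diagonal entries.
\end{itemize}

\section{Williamson's diagonal form in the semidefinite case}\label{sec:will}
We will split off the kernel and apply the next lemma to each of the two
resulting subspaces.

\begin{lemma}\label{lem:basis}
Let $W$ be a basis matrix of a nonzero symplectic subspace of $\R^{2n}$. Then
$WQ\diag(C,C)$ is symplectic for some orthogonal matrix $Q$ and some nonsingular
diagonal matrix $C$.
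\end{lemma}
\begin{proof}
The matrix $W^TJ_{2n}W$ is skew-symmetric and nonsingular. Take its real Schur
form $Q^TW^TJ_{2n}WQ=\left[\begin{smallmatrix}0&M\\-M&0\end{smallmatrix}\right]$
and put $C=M^{-1/2}$.
\end{proof}

\begin{proposition}\label{prop:will}
A matrix $A\in\SPSD(2n)$ can be brought to the form \eqref{eq:will} if and only
if $\ker A$ is a symplectic subspace.
\end{proposition}
\begin{proof}
Suppose that $\mathbb U=\ker A$ is symplectic, and let $\mathbb V$ consist of
all vectors symplectically orthogonal to $\mathbb U$. Then
$\dim\mathbb V=2n-\dim\mathbb U$ and $\mathbb U\cap\mathbb V=\{0\}$, so
$\R^{2n}=\mathbb U\oplus\mathbb V$. A vector of $\mathbb V$ that is
symplectically orthogonal to $\mathbb V$ is therefore symplectically orthogonal
to $\R^{2n}$, and hence zero. Thus $\mathbb V$ is symplectic as well. Since $A$
is spsd and $\mathbb V\cap\ker A=\{0\}$, the form $v^TAw$ is an inner product on
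$\mathbb V$, and so $\mathbb V$ has a basis matrix $W$ with $W^TAW=I$.

Lemma~\ref{lem:basis} now gives symplectic basis matrices $U=[U_1\ U_2]$ of
$\mathbb U$ and $V=[V_1\ V_2]=WQ\diag(C,C)$ of $\mathbb V$. Here each matrix is
split into two halves, and is empty if its subspace is zero. They satisfy
\[
U^TJ_{2n}V=0,\qquad AU=0,\qquad V^TAV=\diag(C^2,C^2).
\]
Hence $S=[U_1\ V_1\ U_2\ V_2]$ is symplectic and $S^TAS=\diag(D,D)$ with
$D=\diag(0,C^2)$. Applying one permutation to the columns of both halves of $S$
puts the entries of $D$ in nondecreasing order.

Conversely, if \eqref{eq:will} holds, then the columns $j$ and $n+j$ of $S$ with
$d_j=0$ span $\ker A$. They form a symplectic matrix (or there are none), so
$\ker A$ is symplectic.
\end{proof}

The numbers $d_j$ do not depend on the choice of $S$. Indeed,
$S^{-1}(J_{2n}^{-1}A)S=(S^TJ_{2n}S)^{-1}S^TAS=J_{2n}^{-1}\diag(D,D)$, so the
eigenvalues of $J_{2n}^{-1}A$ are $\pm\mathrm{i}d_1,\ldots,\pm\mathrm{i}d_n$.

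\begin{definition}[{\cite[Definition~2.3]{SonS22}}]
If $A\in\SPSD(2n)$ has a symplectic kernel, then its \emph{symplectic
eigenvalues} are the numbers $d_1,\ldots,d_n$ in \eqref{eq:will}.
\end{definition}

Proposition~\ref{prop:will} was stated in \cite[Remark~2.6]{JainM22} and proved
constructively in \cite[Proposition~2.2]{SonS22}. Another proof appears in
\cite{HuanH26}, and an extension to indefinite matrices, also based on
symplectically orthogonal subspaces, appears in \cite{Mish24}. The rescaling in
Lemma~\ref{lem:basis} is that of the usual proof for spd matrices
\cite{SimoCS99}. We claim no novelty for this section.

\section{Trace minimization theorem}\label{sec:trace}
The earlier proofs reduce the theorem to other variational results. Hiroshima
\cite[Lemma~1]{Hiro06} completes $X$ to a square symplectic matrix, takes its
Euler decomposition, and applies Schur's majorization theorem and the
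Courant--Fischer principle. Bhatia and Jain \cite[Theorem~5]{BhatJ15} settle the
case $k=n$ by an elementary estimate. For $k<n$, they complete $X$ to a square
symplectic matrix, apply Williamson's theorem again to $X^TAX$, and use the
symplectic interlacing theorem, which comes from a minimax principle for
$\mathrm{i}A^{-1}J_{2n}$. The theorem can also be deduced, by completion and Ky
Fan's principle, from a recent eigenvalue comparison of Mishra
\cite[Theorem~2.5]{Mish26}, which rests on Sylvester's law of inertia and
Cauchy's interlacing theorem. These three arguments are set in the spd case. The
lower bound can be carried over to spsd matrices by letting $\varepsilon\to0$ in
$A+\varepsilon I_{2n}$, as is done for $k=n$ in \cite[Theorem~9]{deGo26}. Son
and Stykel treat spsd matrices directly, by forming a pencil of order $4n$ and
invoking the trace minimization theorem of Kova\v{c}-Striko and Veseli\'c
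\cite{KovaV95}. None of these tools is needed below.

\begin{theorem}[{\cite[Theorem~3.1]{SonS22}}]\label{thm:main}
Suppose that $A\in\SPSD(2n)$ has a symplectic kernel, and let
$0\leq d_1\leq\cdots\leq d_n$ be its symplectic eigenvalues. Then
\[
\min_{X\in\Spkn}\tr(X^TAX)=2\sum_{j=1}^k d_j,\qquad k=1,\ldots,n.
\]
\end{theorem}

We first prove an inequality that involves no symplectic structure. Its
constraint $Y^TZ=I$, unlike symplecticity, is preserved by every orthogonal
change of columns.

\begin{lemma}\label{lem:key}
Let $\Delta\in\R^{m\times m}$ be a diagonal matrix whose diagonal entries, in
some order, are $0\leq\lambda_1\leq\cdots\leq\lambda_m$. If
$Y,Z\in\R^{m\times\ell}$ with $\ell\leq m$ satisfy $Y^TZ=I_\ell$, then
\[
\tr(Y^T\Delta Y)+\tr(Z^T\Delta Z)\geq 2\sum_{j=1}^{\ell}\lambda_j.
\]
\end{lemma}
\begin{proof}
By permuting the rows of $Y$ and $Z$ in the same way, we may assume that
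$\Delta=\diag(\lambda_1,\ldots,\lambda_m)$. Let $B$ be the top $\ell\times\ell$
block of $Y+Z$, and let $B^T=QR$ be a QR factorization, so that $BQ=R^T$ is
lower triangular. Replacing $Y,Z$ by $YQ,ZQ$ changes neither the hypothesis nor
the two traces. Hence we may also assume that the entries of $Y$ and $Z$ satisfy
$z_{ij}=-y_{ij}$ for $i<j$. Then
\begin{equation}\label{eq:entry}
\lambda_i\,(y_{ij}^2+z_{ij}^2)\;\geq\;2\lambda_j\,y_{ij}z_{ij}
\qquad\text{for all } i \text{ and } j.
\end{equation}
Indeed, for $i<j$ the right-hand side is $-2\lambda_jy_{ij}^2\leq0$, while for
$i\geq j$ we have $\lambda_i\geq\lambda_j\geq0$ and
$y_{ij}^2+z_{ij}^2\geq2y_{ij}z_{ij}$. Summing \eqref{eq:entry} over $i$ and $j$
gives the claim, because $\sum_i y_{ij}z_{ij}=(Y^TZ)_{jj}=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $S$ and $D$ from \eqref{eq:will}. The matrix $\Delta=\diag(D,D)$ satisfies
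$J_{2n}^T\Delta J_{2n}=\Delta$. Given $X\in\Spkn$, put
\[
Y=S^{-1}X,\qquad Z=J_{2n}YJ_{2k}^T.
\]
Since $S$ and $X=SY$ are symplectic, $Y^TJ_{2n}Y=J_{2k}$, that is,
$Y^TZ=I_{2k}$. Moreover,
\[
Y^T\Delta Y=X^TAX,\qquad Z^T\Delta Z=J_{2k}(X^TAX)J_{2k}^T,
\]
and these matrices have the same trace because $J_{2k}$ is orthogonal. The $2k$
smallest diagonal entries of $\Delta$ are $d_1,d_1,\ldots,d_k,d_k$, so
Lemma~\ref{lem:key} yields
\[
2\tr(X^TAX)\geq4\sum_{j=1}^kd_j.
\]
By \eqref{eq:will}, equality holds for the matrix $X\in\Spkn$ formed by the
columns $1,\ldots,k$ and $n+1,\ldots,n+k$ of $S$.
\end{proof}

\begin{remark}
Several ingredients have precedents. For positive-definite $\Delta$, the
inequality in Lemma~\ref{lem:key} is a special case of the minimization
principle of Bai and Li \cite{BaiL12} for the linear response eigenvalue
problem. The matrix $T=(Y+Z)/2$ satisfies $J_{2n}T=TJ_{2k}$. It is the
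complex-linear part of $Y$, familiar from Bogoliubov transformations, and the
same part carries the lower bound in \cite{Hiro06}, where it is reached through
the Euler decomposition. Bhatia and Jain \cite{BhatJ15} apply $y^2+z^2\geq2yz$
to the entries of a symplectic matrix when $k=n$. Their estimate relies on the
relation $YJ_{2k}Y^T=J_{2n}$ between the rows, which fails for $k<n$. What this
note adds, and what we have not seen elsewhere, is the triangularization of
$Y+Z$ that makes \eqref{eq:entry} true. It moves the weight from the row index
to the column index, so that the given relation between the columns suffices for
every $k$.
\end{remark}

\end{document}
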